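# Bankruptcy Minimization and Maximization with Few Banks in the Interval Debt Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Interval Debt Model of Friedetzky, Kutner, Mertzios, Stewart and Trehan, each debt has a time window, and a bank with an overdue debt may not withhold cash. They proved Bankruptcy Minimization weakly NP-complete with 32 banks and 16 bankruptcies. They asked how few banks suffice, and whether hardness survives a unary encoding. We show that the problem is NP-complete with three banks, one bankruptcy, debts of €1 and a total of €1 in cash, even when fractional payments are allowed. With two banks, and fractional or integer partial payments, it is solvable in polynomial time. Under the same payment rules, Bankruptcy Maximization is strongly NP-complete with four banks and has a pseudo-polynomial algorithm with three. For debts of €1, the two problems therefore become hard at exactly three and four banks, unless P = NP. We also prove both problems NP-complete on out-trees of unbounded size, which settles the seven open entries in their table of results.

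## 1 Introduction

The timing of payments can decide which banks in a financial system fail. The *Interval Debt Model* (IDM) [1] isolates this effect: every debt comes with a window, and a schedule says when it is paid. We ask how small a system can be before its best and worst schedules become hard to find. Two banks may share many debts, so a bound on the number of banks does not bound the size of an instance.

**Financial Networks.** Most algorithmic work on clearing builds on the static model of Eisenberg and Noe [2]. Minimizing the number of defaults is hard under several kinds of intervention, including bailouts [3] and portfolio compression [4]. Those reductions encode their input in a large network. In the bank clearing problem [5], hardness comes from indivisible payments. Our main reductions use a constant number of banks and allow arbitrarily divisible payments.

**Interval Debts.** The closest earlier work is [1], which studies fractional (FP), integer partial (PP) and all-or-nothing (AoN) payments. In the FP variant, linear programming decides whether all bankruptcies can be avoided [1, Theorem 9]. Minimizing bankruptcies is weakly NP-complete in every variant with 32 banks and a bound of 16 bankruptcies [1, Theorem 2]. Hardness on smaller networks is shown there only for AoN payments, using large indivisible debts [1, Theorems 6 and 8]. Maximizing bankruptcies in the FP and PP variants is shown hard only on networks of unbounded size [1, Theorem 7].

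The conclusion of [1] poses three questions about FP and PP Bankruptcy Minimization. Does it remain hard with constantly many banks under a unary encoding? What is the least number of banks for which it is hard? What is the greatest number for which it is polynomial?

**Contributions.** The answers are yes, three and two (Theorems 1 and 5, assuming P ≠ NP). Our hard instances have three banks, €1 of cash and a bound of one bankruptcy. In the FP variant, lowering any one of these three numbers makes the problem polynomial.

We also locate the threshold for Bankruptcy Maximization with amounts in unary. It is four banks, in both the FP and PP variants (Theorems 3 and 6). Two shorter reductions settle both problems on out-trees (Theorems 2 and 4).

The main reductions share one construction. Nested debts between two banks act as two stacks, which simulate a tape in the classical way. The tape stores a possibly fractional truth assignment. The rule against withholding then supplies the disjunction that makes the assignment Boolean. From [1] we borrow the use of payment-cycles, and of overdue debts that stop a bank from holding cash.

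Section 2 recalls the model. Section 3.1 builds the tape, Sections 3.2 and 3.3 prove hardness, and Section 3.4 gives the algorithms. Section 4 lists open problems.

## 2 The Interval Debt Model

### 2.1 An illustrative example

Suppose that bank $b$ has €2 and owes $v$ €2, payable at time 1 or 2. Bank $v$ has no cash and owes $a$ €1 at time 1.

At time 1, it is permissible for nobody to pay anything. It is also permissible for $b$ to pay €2, and for $v$ to pay €1 and keep the rest. In the average of these two schedules, $v$ holds €1/2 while its debt is overdue, which is forbidden. So the valid schedules do not form a convex set, even with fractional payments.

### 2.2 Formal setting

An *instance* consists of banks, each with non-negative integer initial cash, and debts. A debt has a debtor, a different creditor, and terms $z@[t,t']$. These are positive integers: the *amount* $z$, the *release time* $t$ and the *deadline* $t'\ge t$. We abbreviate $z@[t,t]$ to $z@t$. The *lifetime* $T$ is the greatest deadline. By [1, Section 2.4], we may assume that $T$ is at most twice the number of debts.

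A *schedule* specifies a non-negative payment on each debt at each time $1,\dots,T$. No debt is paid before its release or overpaid, but late payment is possible. Payments are rational in the FP variant, integral in the PP variant, and either zero or the full amount in the AoN variant. Payments at the same time are simultaneous, so money may travel round a cycle of banks that have no cash.

Let $c_x(t)$ be the cash of bank $x$ after the payments at time $t$. Call $x$ *current* at $t$ if it has then fully paid all its debts with deadline at most $t$. An FP or PP schedule is *valid* if cash is never negative and nobody withholds, that is:

> **(W)** At every time, every bank with positive cash is current.

A bank is *bankrupt* if there is a time at which it is not current. When all amounts are €1, the AoN and PP variants coincide. This is the only case of AoN that we use.

### 2.3 Problem definitions

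> **Bankruptcy Minimization** (resp. **Maximization**)
> *Instance:* an IDM instance and an integer $k$.
> *Yes-instance:* some valid schedule has at most (resp. at least) $k$ bankrupt banks.

Both problems are in NP [1]. In the FP and PP variants, splitting a debt into debts of €1 with the same window changes nothing. Each of our reductions has polynomially bounded amounts. Each builds an integral schedule from a solution, and recovers a solution from any suitable FP schedule. It therefore proves hardness in all three variants with debts of €1.

| problem (FP and PP) | 2 banks | 3 banks | 4 or more banks | out-trees |
|---|---|---|---|---|
| Minimization | P (Thm 5) | NP-c (Thm 1) | NP-c (Thm 1) | NP-c (Thm 2) |
| Maximization | pseudo-P (Thm 6) | pseudo-P (Thm 6) | NP-c (Thm 3) | NP-c (Thm 4) |

*Table 1. Summary of results. All hardness results are strong; pseudo-P means pseudo-polynomial time.*

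## 3 Our results

### 3.1 A tape between two banks

Let $\phi$ be a 3-Sat formula on $\nu$ variables, with three distinct variables in each clause. Give variable $j$ three *cells* $p_j,g_j,q_j$. Let $C_1,\dots,C_R$ be the following sets of cells:

- for each clause, the set containing $p_j$ if variable $j$ occurs in it positively, and $q_j$ if it occurs negatively;
- for each variable $j$, the set $\{g_j,q_j\}$.

Time is divided into *rounds* $0,\dots,R+1$. A round has one *block* for each cell, and a block has five *steps*. Round $R+1$ visits the cells in the order $p_1,g_1,q_1,p_2,\dots$, and consecutive rounds use opposite orders. Number the blocks $1,2,\dots$ across all rounds. Step $s$ of block $\ell$ is time $\langle\ell,s\rangle=5(\ell-1)+s$. Let $T_0$ be the last of these times.

There are two banks, $a$ and $b$. Put $(\alpha_r,\beta_r)=(a,b)$ for even $r$ and $(\alpha_r,\beta_r)=(b,a)$ for odd $r$. We omit $r$ when the round is clear. The *tape debts* all have amount €1 and are as follows.

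- In each block of round 0, $\alpha_0$ owes $\beta_0$ a debt whose window runs from step 2 to step 4.
- For each $r\le R$ and each cell $i$, $\beta_r$ owes $\alpha_r$ an *outer* debt and an *inner* debt. They are released at steps 2 and 4, respectively, of the block of $i$ in round $r$. Their deadlines lie in the block of $i$ in round $r+1$, at the steps in Table 2.
- In each block of round $R+1$, $\beta_{R+1}$ owes $\alpha_{R+1}$ a debt that is released and due at step 4.

| case | inner deadline | outer deadline |
|---|---|---|
| $r<R$ and $i\notin C_{r+1}$ | step 2 | step 4 |
| $r<R$ and $i\in C_{r+1}$ | step 2 | step 3 |
| $r=R$ | step 3 | step 4 |

*Table 2. Deadlines of the debts released in round $r$ for cell $i$.*

Let $F_a(t)$ and $F_b(t)$ be the totals paid on tape debts by $a$ and by $b$ up to time $t$. The *gap* at a time $t$ in round $r$ is
$$\Gamma(t)=F_{\alpha_r}(t)-F_{\beta_r}(t).$$
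A *probe* is a step 3 at which a tape debt has its deadline.

A *check* is an interval of time $[o,f]$ together with a *budget* $B$. There are two kinds.

- Each round $r$ with $1\le r\le R$ is a *covering check*, with $B=|C_r|-1$.
- For each variable $j$, the blocks of $p_j,g_j,q_j$ in round $R+1$ form a *final check*, with $B=1$.

Write $t_1<\dots<t_d$ for the probes of a check. We have $d\le3$, and the times $t_k\pm1$ are non-probe times in $[o,f)$. The check is *passed with tolerance $\delta$* if
$$\Gamma(t_d)\le\delta\qquad\text{or}\qquad\sum_{k=1}^d\Gamma(t_k)\le B+\delta. \tag{1}$$

The next two lemmas concern only payments on tape debts, and ignore cash.

**Lemma 1.** If $\phi$ is satisfiable, then all tape debts can be paid on time, with integer payments, so that:

- the gap is 0 or 1 at probes, and 0 at all other times;
- every check is passed with tolerance 0, and covering checks satisfy the second alternative of (1).

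*Proof.* Fix a satisfying assignment. Give $(p_j,g_j,q_j)$ the values $(1,1,0)$ if variable $j$ is true, and $(0,0,1)$ otherwise. Let $\xi_i$ be the value of cell $i$.

On each outer debt of cell $i$, pay $\xi_i$ at its release and $1-\xi_i$ at its deadline. Do the same for the debt of $\alpha_0$ in the block of $i$. On each inner debt, pay $1-\xi_i$ at its release and $\xi_i$ at its deadline. Pay the remaining debts at their deadlines.

The gap is $1-\xi_i$ at a probe of cell $i$ in a covering check. It is $\xi_i$ at a probe in a final check, and 0 elsewhere. Every $C_r$ contains a cell of value 1, so the gaps of its check sum to at most $|C_r|-1$. The gaps of a final check are $(1,1,0)$ or $(0,0,1)$, and both pass. ∎

**Lemma 2.** Let $\varepsilon=1/(100(R+1))$. Suppose that some payments on the tape debts, possibly fractional, satisfy the following.

- **(H1)** For every $r$, each tape debt of $\alpha_r$ with deadline in round $r$ is paid by its deadline.
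- **(H2)** $\Gamma\le\varepsilon$ at steps 2 and 4 of every block of rounds $0,\dots,R$.
- **(H3)** Every check is passed with tolerance $4\varepsilon$.

Then $\phi$ is satisfiable.

*Proof.* Put $\eta=(R+1)\varepsilon=1/100$. Fix a cell $i$ and a round $r\le R$. Let $\ell$ and $\ell'$ be the blocks of $i$ in rounds $r$ and $r+1$, and define
$$\xi_i^r=F_{\beta_r}(\langle\ell,3\rangle)-(\ell-1).$$

Let $L$ be the last block of round $r$. As the order of the cells is reversed, $\ell+\ell'=2L+1$. So $\beta_r$ has $2(L-\ell)+1=\ell'-\ell$ tape debts that are released in round $r$ after time $\langle\ell,3\rangle$. All are due by the deadline $t_{\rm in}$ of the inner debt of $i$. Adding the outer debt of $i$ gives $\ell'-\ell+1$ debts released after time $5(\ell-1)$. All of these are due by the deadline $t_{\rm out}$ of that outer debt. Since $\beta_r=\alpha_{r+1}$, (H1) gives
$$F_{\alpha_{r+1}}(t_{\rm in})\ge \xi_i^r+\ell'-1, \tag{2}$$
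$$F_{\alpha_{r+1}}(t_{\rm out})\ge F_{\beta_r}(5(\ell-1))+\ell'-\ell+1. \tag{3}$$

We first show that, for every block $\ell$ of a round $r\le R$,
$$F_a(5\ell),\ F_b(5\ell)\ \ge\ \ell-(r+1)\varepsilon. \tag{4}$$
In round 0, this follows from (H1) and from (H2) at step 4. Suppose that it holds up to round $r$. Then (3), together with (4) for block $\ell-1$ (or $F_a(0)=F_b(0)=0$ if $\ell=1$), yields
$$F_{\alpha_{r+1}}(t_{\rm out})\ge\ell'-(r+1)\varepsilon. \tag{5}$$
If $r+1\le R$, then (H2) at step 4 of block $\ell'$ gives (4) for $\ell'$. This completes the induction.

By (4), $\xi_i^r\ge-\eta$. For $r<R$, (2) and (H2) at step 2 give $\xi_i^{r+1}\ge\xi_i^r-\varepsilon$. Put $\xi_i=\xi_i^R$. Then $\xi_i\ge\xi_i^r-\eta$ for every $r$.

Consider the probe of a cell $i\in C_r$ in round $r\le R$. It is the deadline of an outer debt, so (5) gives
$$\Gamma\ \ge\ 1-\xi_i^r-\eta\ \ge\ 1-\xi_i-2\eta .$$
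The first alternative of (1) now implies $\sum_{i\in C_r}\xi_i\ge1-8\eta$, because every $\xi_i\ge-\eta$. The second implies the same bound with $10\eta$. In either case,
$$\sum_{i\in C_r}\xi_i\ge1-10\eta. \tag{6}$$

Now consider the probe of cell $i$ in round $R+1$, in block $\ell'$. By induction on $r\le R$, the tape debts of $\alpha_r$ released by the end of round $r$ total $3\nu(r+1)$. Hence those of $\beta_{R+1}=\alpha_R$ released by this probe total $\ell'-1$. By (2), the gap is at least $\xi_i$. The final check of variable $j$ therefore gives
$$\xi_{q_j}\le4\eta\qquad\text{or}\qquad \xi_{p_j}+\xi_{g_j}+\xi_{q_j}\le1+4\eta .$$
If $\xi_{q_j}\ge1/4$, the second alternative holds. Subtracting (6) for $\{g_j,q_j\}$ then gives $\xi_{p_j}\le14\eta<1/4$.

Make variable $j$ true exactly when $\xi_{p_j}\ge1/4$. By (6), every clause has a cell of value at least $0.3$, and the corresponding literal is true. ∎

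### 3.2 Hardness results for Bankruptcy Minimization

**Theorem 1.** In each of the FP, PP and AoN variants, Bankruptcy Minimization is NP-complete even when there are three banks, $k=1$, every debt has amount €1, and the total initial cash is €1.

*Proof.* Take the tape for $\phi$ and add a bank $v$, which starts with the only euro. For each check, add the following debts, where $\alpha$ and $\beta$ refer to the round of the check.

| | debt | reverse debt |
|---|---|---|
| once | $v\to\beta$: $(B+1)@o$ | $\beta\to v$: $(B+1)@[o,f]$ |
| for each $k<d$ | $v\to\alpha$: $1@[t_k,t_k+1]$ | $\alpha\to v$: $1@(t_k+1)$ |
| last probe | $v\to\alpha$: $2@[t_d,t_d+1]$ | $\alpha\to v$: $2@(t_d+1)$ |
| last probe | $\alpha\to\beta$: $1@t_d$ | $\beta\to\alpha$: $1@(t_d+1)$ |

Finally, $v$ owes $a$ the debt $2@(T_0+1)$. The debts of $v$ exceed its cash and claims by €1, so $v$ is bankrupt in every valid schedule.

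**Claim 1.** If a valid FP schedule has at most one bankruptcy, then $\phi$ is satisfiable.

*Proof.* Banks $a$ and $b$ are always current, so (H1) holds.

At the end of a check, $v$ has received everything owed to it in the checks so far. Its own debts in those checks have the same total, so $c_v\ge1$. There is only one euro in the system. Hence $c_v=1$, and all debts added for those checks have been paid.

Fix a check. Let $X(t)$ and $Z(t)$ be the amounts paid by time $t$ on its debts $v\to\beta$ and $\beta\to v$. Let $N(t)$ be the net amount paid by $v$ to $\alpha$ during the check, up to time $t$. Then
$$c_v(t)=1+Z(t)-X(t)-N(t),\qquad c_\alpha(t)=N(t)-\Gamma(t)-[t=t_d], \tag{7}$$
where the bracket is 1 if $t=t_d$ and 0 otherwise.

At a non-probe time, $\alpha$ has paid $v$ as much as $v$ has been allowed to pay $\alpha$. So $N\le0$, and hence $\Gamma\le0$. In round 0 we have $\Gamma=-c_\alpha\le0$. This proves (H2).

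Adding the two equations in (7) at a probe gives
$$Z(t_k)\ge X(t_k)-1+\Gamma(t_k)+[k=d]. \tag{8}$$

Suppose that $v$ has positive cash at some time in $[o,t_d]$. By (W), $X(t_d)=B+1$. Since $Z\le B+1$, (8) gives $\Gamma(t_d)\le0$.

Suppose instead that $v$ has no cash throughout $[o,t_d]$. At the non-probe time $t_k-1$, (7) gives $X-1\ge Z$. As $X$ is non-decreasing, (8) becomes
$$Z(t_k)-Z(t_k-1)\ge\Gamma(t_k)+[k=d].$$
Summing over $k$ gives $\sum_k\Gamma(t_k)\le B$.

So (H3) holds, and Lemma 2 applies. ∎

**Claim 2.** If $\phi$ is satisfiable, then some valid integral schedule has exactly one bankruptcy.

*Proof.* Pay the tape debts as in Lemma 1. Consider a check, and put $s_k=\Gamma(t_k)$. On the tape, $\alpha$ makes a net payment of $s_k$ to $\beta$ at time $t_k$, and receives it back at time $t_k+1$. All other tape payments cancel.

At time $o$, bank $v$ pays the euro to $\beta$. For $k<d$, proceed as follows.

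- If $s_k=0$, then $v$ and $\alpha$ pay each other €1 at time $t_k+1$.
- If $s_k=1$, then $v$ pays $\alpha$ €1 at time $t_k$. It uses the euro if it holds it, and otherwise receives €1 from $\beta$ at the same time. At time $t_k+1$, $\alpha$ pays $v$ €1. Bank $v$ passes this to $\beta$ if its debt to $\beta$ is not yet fully paid, and otherwise keeps it.

Let $q=\sum_{k<d}s_k$, and define $X$ and $Z$ as in Claim 1. If $q\le B$, then $\beta$ now holds the euro, $Z=q$ and $X=q+1$. If $q>B$, then $v$ holds the euro and $X=Z=B+1$.

At time $t_d$, $v$ pays $1+s_d$ to $\alpha$, which passes it to $\beta$. At time $t_d+1$, $\beta$ returns $1+s_d$ to $\alpha$, $\alpha$ pays $v$ €2, and $v$ pays $\alpha$ the remaining $1-s_d$. These payments are funded as follows.

- If $q>B$, then $s_d=0$ by (1). Bank $v$ uses the euro and gets it back.
- If $q\le B$, then $q+s_d\le B$ by (1). Bank $\beta$ pays $v$ the amount $1+s_d$ at time $t_d$, and $v$ pays $\beta$ the amount $s_d$ at time $t_d+1$. Now $X=Z\le B+1$. The rest of these two debts is paid by a payment-cycle, also at time $t_d+1$.

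In both cases $v$ ends the check with the euro. At time $T_0+1$ it pays the euro to $a$. Cash is never negative, $a$ and $b$ are always current, and $v$ holds cash only when it is current. ∎

The instance has polynomial size, so the two claims prove the theorem. ∎

In the FP variant, none of the three numbers in Theorem 1 can be lowered unless P = NP. Two banks are handled by Theorem 5, and $k=0$ by [1, Theorem 9]. If the total cash is zero, then (W) is vacuous. For fixed $k$, it then suffices to solve one linear program for each set of at most $k$ banks that is allowed to go bankrupt.

An *out-tree* is a network whose debts are all directed away from the root of an underlying tree.

**Theorem 2.** In each variant, Bankruptcy Minimization is NP-complete on out-trees of depth three, even when every debt has amount €1 and its window is a single time.

*Proof.* We reduce from Vertex Cover [6]. Let the graph have edges $e_1,\dots,e_m$ and no isolated vertices. The root $s$ has €$m$, and owes a bank $r$ the debts $1@t$ for $t=1,\dots,m$. For each vertex $i$ there are banks $y_i$ and $z_i$. Whenever $i\in e_t$, both $r\to y_i$ and $y_i\to z_i$ carry a debt $1@t$. Only $s$ has initial cash.

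By (W), $s$ pays on time. By time $t$, bank $r$ has received $t$ and should have paid $2t$. So $r$ is bankrupt and pays out exactly €1 at each time. A non-bankrupt $y_i$ must receive this whole euro whenever $i\in e_t$. Hence the bankrupt banks $y_i$ form a vertex cover.

Conversely, take a vertex cover. At time $t$, let $r$ pay an endpoint of $e_t$, choosing one outside the cover if possible. Let each $y_i$ forward its income at once. Only $r$ and banks of the cover can be bankrupt. So the minimum number of bankruptcies is one more than the size of a minimum vertex cover. ∎

### 3.3 Hardness results for Bankruptcy Maximization

In the maximization problem we cannot require that $a$ and $b$ avoid bankruptcy. We use (W) instead: a bank that cannot get rid of its cash has to be current.

**Theorem 3.** In each of the FP, PP and AoN variants, Bankruptcy Maximization is NP-complete even when there are four banks, $k=4$, every debt has amount €1, and the initial cash is polynomially bounded.

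*Proof.* Take the tape for $\phi$ and add banks $u$ and $w$. We use amounts that are multiples of the number $\varepsilon$ from Lemma 2. Multiplying all amounts and cash by $1/\varepsilon$ makes them polynomially bounded integers. In this proof, round 0 is treated as an extra covering check with $B=0$ and no probes.

Bank $u$ owes $w$ the debt $\varepsilon@1$, and $w$ owes $u$ the debt $\varepsilon@(T_0+1)$. For each check, add the following debts.

| | debt | reverse debt |
|---|---|---|
| if $B>0$ | $\beta\to u$: $B@o$ | $u\to\beta$: $B@[o,f]$ |
| covering check | $\beta\to u$: $1@o$ | $u\to\beta$: $1@f$ |
| final check | $\beta\to u$: $1@t_d$ | $u\to\beta$: $1@f$ |
| for each $k\le d$ | $u\to\alpha$: $1@[t_k,t_k+1]$ | $\alpha\to u$: $1@(t_k+1)$ |

Let $K$ be one more than the total amount of all debts defined so far, including tape debts. In each check, the *keeper* is $\alpha$ at times in $[o,f)$ and $\beta$ at time $f$. The keeper at time 1 has initial cash $K$, and the other banks have none. Whenever the keeper changes between times $t-1$ and $t$, the old keeper owes the new one a *reserve debt* $K@t$.

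**Claim 3.** If $w$ is bankrupt in a valid FP schedule, then $\phi$ is satisfiable.

*Proof.* By (W), $w$ receives less than $\varepsilon$ in total. So $u$ is never current, and never has cash.

Fix $t\le T_0$, and let $y\in\{a,b\}$ be the bank that is not the keeper. The reserve debts of $y$ dated up to $t$ have the same total as its initial cash and its reserve claims dated up to $t$. If $y$ has positive cash, it has paid all those debts. Its cash is then at most the total of its non-reserve claims. So $y$ and $w$ together hold less than $K$, and the keeper has positive cash.

Hence *the keeper is always current*. This has three consequences:

- (H1) holds.
- All debts owed to $u$ in a check are paid by the end of that check.
- The cash of $y$ is at least its net income on non-reserve debts.

Fix a check and a time $t\in[o,f)$. Let $X(t)$ be the amount paid on the debts $\beta\to u$ of this check. Let $Z(t)$ be the total paid by $u$ to $\beta$ since time 1, minus the total amount of the debts $u\to\beta$ of earlier checks. Both functions are non-decreasing, and $Z(t)\le B$.

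In earlier checks, the debts between $u$ and $\beta$ have equal totals in the two directions. So the net amount paid by $\beta$ to $u$ since time 1 is $X-Z$, and
$$c_\beta(t)\ge\Gamma(t)+Z(t)-X(t). \tag{9}$$

At a non-probe time, the net amount paid by $u$ to $\alpha$ since time 1 is at most 0, because $\alpha$ is current. Bank $u$ has no cash and has paid $w$ less than $\varepsilon$. Therefore
$$X(t)<Z(t)+\varepsilon\qquad\text{at non-probe times.} \tag{10}$$

Applying (10) at time $f-1$ shows that $X<B+\varepsilon$ throughout $[o,f)$. So once its debts of $B+1$ to $u$ have all fallen due, $\beta$ is not current and has no cash, up to time $f-1$. In a covering check this applies to all of $[o,f)$, and (9) and (10) give (H2). In every check with probes, it applies at $t_d$.

If $\beta$ has no cash at the probe $t_k$, then (9) at $t_k$ and (10) at $t_k-1$ give
$$X(t_k)-X(t_k-1)\ge\Gamma(t_k)-\varepsilon. \tag{11}$$
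If $\beta$ has no cash at any probe, summing (11) gives $\sum_k\Gamma(t_k)\le B+4\varepsilon$. Otherwise $\beta$ is current at some probe before $t_d$, so $X(t_d-1)\ge B$. Then (11) for $k=d$ gives $\Gamma(t_d)\le2\varepsilon$.

So (H3) holds, and Lemma 2 applies. ∎

**Claim 4.** If $\phi$ is satisfiable, then some valid schedule, integral after scaling, bankrupts all four banks.

*Proof.* Pay the tape debts as in Lemma 1, and pay the reserve debts on time. Make no payments between $u$ and $w$. Treat each probe $t_k$ of a check as follows.

- Suppose that $\Gamma(t_k)=1$ and fewer than $B$ earlier probes of the check have gap 1. At time $t_k$, send €1 along $\beta\to u\to\alpha$. At time $t_k+1$, send €1 along $\alpha\to u\to\beta$. Together with the tape payments, these form payment-cycles.
- Otherwise, $u$ and $\alpha$ pay each other €1 at time $t_k+1$.

At time $f$, banks $u$ and $\beta$ pay each other the equal amounts that remain.

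Banks $u$ and $w$ never have cash. The keeper is always current and has at least $K-1$. The other bank has cash only at a probe of gap 1 that falls under the second case. By Lemma 1, this happens only in a final check, before $t_d$. At that point $\beta$ has paid $B$ to $u$, and so is current. Hence the schedule is valid.

Banks $u$ and $w$ are bankrupt. So are $\beta_0$ and $\beta_1$, at the first steps of rounds 0 and 1. ∎

The two claims prove the theorem. ∎

The next reduction follows the usual encoding of satisfiability as a choice of disjoint intervals; see, for example, [7].

**Theorem 4.** In each variant, Bankruptcy Maximization is NP-complete on out-trees of depth three, even when every debt has amount €1.

*Proof.* We reduce from 3-Sat-3 [8]. We may assume that each of the $\nu$ variables occurs twice positively and once negatively, in three different clauses. Let there be $m$ clauses. Give the positive occurrences of variable $i$ the windows $[3i-2,3i-2]$ and $[3i-1,3i-1]$. Give its negative occurrence the window $[3i-2,3i-1]$.

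- The root $s$ has €$9\nu$, and owes a bank $r$ the debts $3@t$ for $t=1,\dots,3\nu$.
- Clause $j$ has a bank $y_j$ with €2, and a leaf $z_j$. For each occurrence in the clause, with window $[t,t']$, there are debts $3@[t,t']$ on $r\to y_j$ and $3@t'$ on $y_j\to z_j$.
- There are also debts $1@1$ on $r\to y_0$ and $1@3\nu$ on $y_0\to z_0$.

No other bank has initial cash, and $k=m+2$. The root and the leaves are never bankrupt. So we are asking whether $r,y_0,\dots,y_m$ can all be bankrupt.

Suppose that they are. Then $y_0$ receives less than €1, so $r$ never has cash. Let $U_j(t)$ be the released but unpaid amount that $r$ owes $y_j$. The released debts of $r$ to clause banks exceed its total income by at most €3. Hence $\sum_{j\ge1}U_j(t)<4$ at all times.

Bank $y_j$ first fails at the end $t'$ of one of its windows $[t,t']$. It then has no cash, so $U_j(t')>2$. No debt $r\to y_j$ is released in $(t,t']$, so $U_j>2$ throughout this window. The windows selected in this way by different clauses are therefore disjoint. No variable is selected with both signs, and so the formula is satisfiable.

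Conversely, fix a satisfying assignment. At times $3i-2$, $3i-1$ and $3i$, let $r$ pay the three debts of variable $i$, one at each time. It pays the negative occurrence first if the variable is true, and last otherwise. It pays the two positive occurrences in the order of their windows. Every true occurrence is then paid late.

Let each $y_j$ pay its due debts as far as its cash allows. This schedule is valid. Every clause bank is bankrupt, and so are $r$ and $y_0$. ∎

### 3.4 Polynomial-time algorithms

Fix an *arc*, that is, an ordered pair of banks. Let $\rho(t)$ be the total amount of its debts released by time $t$. Let $D(s,t)$ be the total amount of its debts with release time greater than $s$ and deadline at most $t$.

A *flow* on the arc is a non-decreasing function $F$ with $F(0)=0$ and $F\le\rho$. It is *on time at $t$* if
$$F(t)-F(s)\ge D(s,t)\qquad\text{for all }0\le s\le t.$$
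The cumulative payments of any schedule form a flow on each arc. This flow is on time whenever the debtor is current.

The converse is the standard earliest-deadline-first argument [9]. We prove it because we also need it for artificial debts that are released after their deadlines.

**Lemma 3.** Given a flow $F$, allocate each increment $F(t)-F(t-1)$ to the released unpaid debts of the arc, in order of deadline. Whenever $F$ is on time at $t$, all debts of the arc with deadline at most $t$ are paid by time $t$.

*Proof.* The allocation is possible because $F\le\rho$. Let $s\le t$ be the last time at which all released debts with deadline at most $t$ are fully paid; time 0 qualifies. Every payment in $(s,t]$ goes to a debt counted by $D(s,t)$. These payments total at least $D(s,t)$, so all those debts are paid. ∎

**Theorem 5.** In the FP and PP variants, Bankruptcy Minimization with two banks is solvable in polynomial time.

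*Proof.* We test each set $S$ of banks that is to avoid bankruptcy. Seek flows $F_{ab}$ and $F_{ba}$ such that, for each arc $(x,y)$:

- $F_{xy}(t)\le c_x(0)+F_{yx}(t)$ for all $t$;
- if $x\in S$, then $F_{xy}$ is on time at every time.

These conditions are necessary. They form a bounded system of difference constraints with integer data. If it is feasible, it has a greatest solution, which is integral and is found by the Bellman–Ford algorithm.

For $x\notin S$, replacing $F_{xy}$ by $\min\{\rho_{xy},\,c_x(0)+F_{yx}\}$ preserves all constraints and decreases no value. So the greatest solution already has this form. At every time, then, $x$ has no cash or has paid every released debt. Lemma 3 now gives a valid integral schedule in which no bank of $S$ is bankrupt. ∎

For maximization, it helps to allow overdrafts. A *relaxed schedule up to time $h$* is a schedule on times $1,\dots,h$ that satisfies (W), but in which cash may be negative.

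**Lemma 4.** For every relaxed schedule up to time $h$, there is a valid schedule that has paid at most as much on each debt at each time $t\le h$. If the relaxed schedule is integral, the valid one can be chosen integral.

*Proof.* For $t\le h$, let $P^t$ be the vector of cumulative payments of the relaxed schedule, indexed by debts. For $t>h$, let $P^t$ be the vector of released amounts.

Put $Q^0=0$. Choose $Q^t$ with maximum sum among the rational (resp. integral) vectors $Q$ that satisfy $Q^{t-1}\le Q\le P^t$ and leave every bank with non-negative cash. The vector $Q^{t-1}$ is one of these.

Suppose that $x$ has positive cash under $Q^t$. By maximality, $Q^t$ and $P^t$ agree on all debts that $x$ owes. If $t>h$, this makes $x$ current. If $t\le h$, then $x$ also has positive cash under $P^t$, so it is current under both. ∎

**Theorem 6.** In the FP and PP variants, Bankruptcy Maximization with at most three banks is solvable in time polynomial in the input size and the total amount $M$ of all debts.

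*Proof.* We may assume that there are exactly three banks and that $k\ge1$.

*Fixing the bankruptcies.* Consider a valid schedule whose set $S$ of bankrupt banks has size at least $k$. For $x\in S$, let $t_x$ be the first time at which $x$ is not current. Let $e_x$ be a debt of $x$ that is overdue then; its deadline is $t_x$. Choose $w\in S$ with the greatest $t_w$, put $h=t_w$, and call the other two banks $a$ and $b$.

For some rational $\theta\in(0,1]$, at least $\theta$ of each $e_x$ is unpaid at time $t_x$. In the PP variant we take $\theta=1$. Modify the instance by splitting off from each $e_x$ a piece of amount $\theta$, with deadline $t_x$ and release time $t_x+1$.

Our schedule gives a relaxed schedule up to $h$ for the modified instance. Conversely, every such relaxed schedule leaves each $e_x$ overdue at $t_x$. By Lemma 4, it certifies a yes-instance. By Lemma 3, it therefore suffices to find six flows on $[0,h]$ for the modified instance such that:

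> **(∗)** At each time, each bank has non-positive cash or has both outgoing flows on time.

*Normalizing the flows at $w$.* Start with the flows of our schedule. We change the four flows incident with $w$, keeping their values at time $h$.

On each arc leaving $w$, replace $F(t)$ by $D(0,t)$ for $t<h$. Since $w$ was current before $h$, no value increases. The result is a flow that is on time before $h$.

On each arc entering $w$, let $\tau\le h$ be the last time at which $F$ is on time. Replace $F$ by
$$F'(t)=\min\{\rho(t),\ F(h)-D(t,\tau)\}. \tag{12}$$
For $t\le\tau$ we have $F(h)\ge F(\tau)\ge F(t)+D(t,\tau)$. For $t\ge\tau$ we have $D(t,\tau)\le D(\tau,\tau)=0$. Hence $F'$ is a flow, $F'\ge F$, and $F'(h)=F(h)$.

Suppose that $F$ is on time at $t$. Then $t\le\tau$ and $D(t,t)=0$. So every debt counted by $D(s,t)$ is released in $(s,t]$ and has deadline at most $\tau$. Both terms of (12) therefore increase by at least $D(s,t)$ between times $s$ and $t$. Thus $F'$ is also on time at $t$.

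These changes do not increase the cash of $a$ or $b$. Bank $w$ is on time before $h$, and its cash at time $h$ is unchanged. So (∗) still holds. The four flows are now determined by two times $\tau$ and their four values at time $h$.

*The PP variant.* Enumerate $S$, the debts $e_x$, the bank $w$, the two times, and the four values in $\{0,\dots,M\}$. Discard a choice unless it defines four flows that satisfy (∗) for $w$. It remains to find $X=F_{ab}$ and $Y=F_{ba}$.

At time $t$, condition (∗) for $a$ offers two alternatives. The first is $X(t)\ge Y(t)+\gamma_t$, for a known integer $\gamma_t$. The second is that $X(t)\ge X(s)+D(s,t)$ for all $s<t$. It is available only when $F_{aw}$ is on time at $t$ and $D(t,t)=0$ on the arc $(a,b)$. The condition for $b$ is symmetric.

Apart from the constant upper bounds $\rho(t)$, every constraint thus bounds $X(t)$ or $Y(t)$ below by a non-decreasing function of values at times up to $t$. Such constraints are closed under pointwise minimum (cf. [10]).

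Process the times in order. At each time, choose the least pair $(X(t),Y(t))\in\{0,\dots,M\}^2$ that is admissible given the earlier values. By induction, these pairs lie below every solution. So the procedure finds a solution whenever one exists.

*The FP variant.* We show that an FP yes-instance becomes a PP yes-instance when all amounts and cash are multiplied by some positive integer $q=O(T^5)$. The converse holds for every $q$, so it suffices to try them all.

Take normalized flows as above. For each bank and time, fix an alternative of (∗) that holds. Express each value of (12) by a term that attains the minimum. The flow conditions, the chosen alternatives and $0\le\theta\le1$ now define a polytope with integer data. Its variables are the $2h$ values of $X$ and $Y$, the four values at time $h$, and $\theta$. It contains a point with $\theta>0$, and hence a vertex with $\theta>0$.

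Each inequality involves $X$ and $Y$ through at most a single signed variable or a difference of two variables. The corresponding $2h$ columns therefore form a totally unimodular matrix. The entries of the other five columns are bounded by an absolute constant.

The vertex is determined by a non-singular subsystem of order $2h+5$. Laplace expansion along the five columns shows that its determinant has absolute value $q=O(T^5)$. By Cramer's rule, multiplying the vertex by $q$ makes it integral. Lemmas 3 and 4 then give a valid integral schedule for the scaled instance in which all banks of $S$ are bankrupt. ∎

Adding isolated banks preserves hardness, so Theorems 1, 3, 5 and 6 give the following classification.

**Corollary 7.** Fix the number $n$ of banks and one of the FP, PP and AoN variants, and let every debt have amount €1.

- Bankruptcy Minimization is in P for $n\le2$ and is NP-complete for $n\ge3$.
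- Bankruptcy Maximization is in P for $n\le3$ and is NP-complete for $n\ge4$.

## 4 Conclusion and open problems

The hardness of controlling bankruptcies in the IDM needs neither a large network, nor large debts, nor indivisible money. With fractional payments, deciding whether all banks can avoid bankruptcy is a linear program. Deciding whether two out of three can do so is NP-complete.

Our algorithm for Bankruptcy Maximization with three banks is only pseudo-polynomial. We do not know whether that case is polynomial or weakly NP-complete when amounts are written in binary.

Theorems 2 and 4 use out-trees of unbounded size, while the tape depends on debts in both directions between two banks. Is either problem hard, with fractional payments, on a fixed out-tree? More generally, on which fixed networks are the two problems tractable?
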